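# On the Approximation Threshold of Probabilistic Explanations for Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\delta$-sufficient reason for the decision of a classifier is a set of features that, once fixed, preserves the decision with probability at least $\delta$. Arenas, Barceló, Romero and Subercaseaux proved that inclusion-wise minimal $\delta$-sufficient reasons for decision trees cannot be computed in polynomial time when $\delta$ is part of the input, unless $\mathrm{P}=\mathrm{NP}$. They asked whether this persists for fixed $\delta$ and under approximation. We answer both questions and determine how much confidence an efficient algorithm must give up. Let $N$ be the number of leaves, and ask only for a $(\delta/N^b)$-sufficient reason that does not properly contain a $\delta$-sufficient reason. For every fixed $\delta\in(0,1)$, this task is NP-hard if $b<1/2$ and solvable in polynomial time if $b>1/2$. When $\delta$ is part of the input, the critical exponent is $1$. We also compute the critical exponent for every polynomially small $\delta$. The same thresholds hold for explanations of minimum size. Earlier inapproximability results covered a constant gap in the confidence, assuming that SAT has no quasi-polynomial-time algorithm.

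## 1 Introduction

**Context.** Formal explainability seeks explanations that come with a mathematical guarantee. Its basic example is the *sufficient reason*, a set of features of an instance whose values alone force the classification. For decision trees, a sufficient reason that is *minimal* under inclusion can be found greedily, while finding one of *minimum* size is NP-hard (Barceló et al., 2020). Since sufficient reasons can be long, Wäldchen et al. (2021) and Izza et al. (2021) studied *$\delta$-sufficient reasons* ($\delta$-SRs). These only need to preserve the classification with probability $\delta$ when the other features are drawn uniformly at random.

**Problem.** The main theorem of Arenas et al. (2022) says that this relaxation makes even minimality intractable. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes a minimal $\delta$-SR from a decision tree, an instance and $\delta$. Their reduction tunes $\delta$ to the input, and they ask whether hardness holds for fixed $\delta$, as they prove it does for minimum $\delta$-SRs. They also ask about hardness of approximation.

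The closest later work is that of Kozachinskiy (2023). Assuming that SAT has no quasi-polynomial-time algorithm, he shows that for trees of dimension $n$ one cannot efficiently distinguish instances having a $(1-\varepsilon)$-SR of size at most $n^\varepsilon$ from instances whose $\varepsilon$-SRs all have size at least $n-n^\varepsilon$. Results of this kind also appear in the journal version of the original paper (Arenas et al., 2025). As far as we know, lower bounds for trees that tolerate such a gap, or that concern minimal reasons at a fixed $\delta$, have so far needed this stronger hypothesis.

On the algorithmic side, Blanc et al. (2021) compute explanations whose size is bounded in terms of an average over instances. Bounia and Koriche (2023) analyze greedy methods whose guarantees depend on a curvature parameter. Subercaseaux et al. (2025) show that for linear models a small slack in $\delta$ restores tractability. We ask how much slack decision trees require.

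**Our results.** Let $N$ be the number of leaves. We allow an algorithm to return an explanation of confidence $\delta/N^b$, and require it to be minimal, or minimum, only in comparison with $\delta$-SRs. The case $b=0$ is the original problem. All our lower bounds assume only $\mathrm P\neq\mathrm{NP}$.

1. For every fixed $\delta\in(0,1)$, both problems are intractable if $b<1/2$ (Theorem 1). Already $b=0$ answers the question about fixed $\delta$. We also obtain Kozachinskiy's theorem under $\mathrm P\ne\mathrm{NP}$, with the lower confidence $\varepsilon$ replaced by $N^{-1/2+\varepsilon}$ (Corollary 1).

2. The exponent $1/2$ is optimal. For every $b>1/2$, a deterministic polynomial-time algorithm finds a $(\delta/N^b)$-SR that is no larger than a minimum $\delta$-SR.

3. When $\delta$ is part of the input, the problems are tractable exactly when $b\ge1$ (Theorem 2). For $\delta$ of order $N^{-a}$, the critical exponent is an explicit number $\gamma(a)$ that interpolates between $1/2$ and $1$ (Theorem 3).

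**Organization of the paper.** Section 2 fixes notation and Section 3 defines the approximate problems. Section 4 states the thresholds and outlines the lower bound. Section 5 presents the algorithms, and Section 6 lists open questions. Complete proofs are in the appendix.

## 2 Background

A *decision tree* of dimension $n$ is a rooted binary tree whose internal nodes are labeled with features from $[n]=\{1,\dots,n\}$ and whose leaves are labeled **true** or **false**. Each internal node has a $0$-edge and a $1$-edge, and no feature occurs twice on a root-to-leaf path. The tree computes a function $\{0,1\}^n\to\{0,1\}$ in the usual way. Logarithms are in base $2$, and all fixed parameters are rational.

Suppose we want to explain $T(\mathbf x)$. By swapping edge labels and leaf labels, we may assume that $\mathbf x=1^n$ and $T(\mathbf x)=1$, and we do so throughout. For $S\subseteq[n]$, write $\mathbf z\sim\mathbb U(S)$ when $\mathbf z$ equals $1$ on $S$ and has independent uniform bits elsewhere. For any tree $F$, let
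$$p_F(S)=\Pr_{\mathbf z\sim\mathbb U(S)}[F(\mathbf z)=1].$$
The set $S$ is a *$\delta$-SR* under $T$ if $p_T(S)\ge\delta$.

For a leaf $\ell$, let $P_\ell$ and $Q_\ell$ be the sets of features at which the path to $\ell$ takes the $1$-edge and the $0$-edge, respectively. The probability that $\mathbf z\sim\mathbb U(S)$ reaches $\ell$ is
$$\mu_S(\ell)=\begin{cases}2^{-|Q_\ell|-|P_\ell\setminus S|}&\text{if }Q_\ell\cap S=\emptyset,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$
Summing over the true leaves computes $p_T(S)$ in polynomial time. Conditioning on the features in $S\setminus S'$ all being $1$ gives
$$p_T(S')\ge 2^{-|S\setminus S'|}\,p_T(S)\qquad\text{for }S'\subseteq S.\tag{2}$$

Let $H$ be the binary entropy function. For $a\ge0$ and $0\le u\le(1+a)/2$, put
$$\varphi_a(u)=(1+a)\,H\!\left(\frac{u}{1+a}\right).$$
For integers $0\le j\le d/2$ we have the standard bounds $2^{dH(j/d)}/(d+1)\le\sum_{i\le j}\binom di\le2^{dH(j/d)}$. Hence, if $a$ and $0<u<(1+a)/2$ are fixed, $d=(1+a)\lambda+O(1)$ and $j=u\lambda+O(1)$, then as $\lambda\to\infty$,
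$$\bigl|\{r\in\{0,1\}^d: r\text{ has at most }j\text{ ones}\}\bigr|=2^{(\varphi_a(u)+o(1))\lambda}.\tag{3}$$

## 3 Approximate Probabilistic Sufficient Reasons

We distinguish the confidence that the output must reach from the confidence of the explanations it competes with. For minimum size, this is a multiplicative counterpart of the relaxation studied by Subercaseaux et al. (2025).

**Definition 1.** Let $0<\eta\le\delta\le1$. An $\eta$-SR $S$ is *$(\eta,\delta)$-minimal* if no proper subset of $S$ is a $\delta$-SR. It is *$(\eta,\delta)$-minimum* if no $\delta$-SR has fewer than $|S|$ features.

> PROBLEM: $b$-Approx-Minimal-SR
>
> INPUT: A decision tree $T$ with $N$ leaves, an instance $\mathbf x$, and $\delta\in(0,1]$
>
> OUTPUT: A $(\delta/N^b,\delta)$-minimal SR for $\mathbf x$ under $T$

The problem $b$-Approx-Minimum-SR is defined likewise. Every $(\eta,\delta)$-minimum SR is $(\eta,\delta)$-minimal. It is therefore enough to prove lower bounds for the minimal version and to give algorithms for the minimum version.

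**Example 1.** Take a complete tree of even depth $d$, so that $N=2^d$, and a leaf $\ell$ whose path has $d/2$ edges of each kind. With no feature fixed, $\ell$ is reached with probability $1/N$. Fixing $P_\ell$ raises this to $1/\sqrt N$, and by (1) no set does better, because an explanation cannot force a $0$. Most paths are nearly balanced in this way, which is the source of the exponent $1/2$.

When $\delta$ is small, unbalanced paths also matter, and the exponent changes.

**Definition 2.** For $a\ge0$, the *critical exponent* $\gamma(a)$ is the solution of $\varphi_a(1-\gamma(a))=1$.

The function $\varphi_a$ is continuous and strictly increasing from $0$ to $1+a$, so the solution exists and is unique. Since $\varphi_a(u)\ge2u$, we have $1/2\le\gamma(a)<1$. Clearly $\gamma(0)=1/2$, and $\varphi_a(u)\ge u\log\frac{1+a}{u}$ shows that $\gamma(a)\to1$ as $a\to\infty$. For instance, $\gamma(1)\approx0.78$.

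## 4 The Complexity of Approximate Sufficient Reasons on Decision Trees

In the next three statements, "both problems" means $b$-Approx-Minimal-SR and $b$-Approx-Minimum-SR, for a fixed $b\ge0$.

**Theorem 1.** *Fix $\delta\in(0,1)$. If $b<1/2$, neither problem has a polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. If $b>1/2$, both problems can be solved in polynomial time.*

In particular, assuming $\mathrm P\neq\mathrm{NP}$, the only fixed confidence at which minimal $\delta$-SRs can be computed in polynomial time is $\delta=1$.

**Theorem 2.** *Let $\delta$ be part of the input. If $b<1$, neither problem has a polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. If $b\ge1$, both problems can be solved in polynomial time.*

The main theorem of Arenas et al. (2022) is the case $b=0$ of Theorem 2. The following result connects the two thresholds.

**Theorem 3.** *Fix $c\in(0,1)$ and $a\ge0$, and set $\delta=cN^{-a}$ for trees with $N$ leaves. If $b<\gamma(a)$, neither problem has a polynomial-time algorithm unless $\mathrm P=\mathrm{NP}$. If $b>\gamma(a)$, both problems can be solved in polynomial time.*

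The lower bounds come from a gap problem. It would not suffice for positive inputs to have one small explanation, since an algorithm could return a large minimal explanation that does not contain it. We therefore need a small explanation inside *every* large set.

**Proposition 1.** *Fix $c,\varepsilon\in(0,1)$, $a\ge0$ and $0\le b<\gamma(a)$. For a tree $T$ of dimension $n$ with $N$ leaves and $T(1^n)=1$, put*
$$\delta=cN^{-a},\qquad\eta=\delta N^{-b},\qquad L=\log(2/\eta).$$
*It is NP-hard to distinguish the following cases, even among trees with $L\le n^\varepsilon<n/2$.*

- *(Yes) Every set of at least $n-L$ features contains a $\delta$-SR of size at most $n^\varepsilon$.*
- *(No) Every $\eta$-SR has at least $n-L$ features.*

*Proof sketch.* We reduce from approximating the independence number of a graph. A vertex is *active* if one of its features is $0$. A gadget reads a selector word, which names a short list of vertices, and accepts if the first active vertex on the list has no active neighbor. Active vertices without active neighbors form an independent set. If all independent sets are small, few selector words can lead to acceptance. We allow only words with many zeros, so no explanation makes any of them likely.

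Checking the neighbors creates many false leaves but no additional true leaves. In a conjunction of gadgets only the numbers of true leaves multiply, so this cost becomes negligible in the exponent. Finally, the tree chooses at random among many disjoint copies of the conjunction, and deleting $L$ features damages few of them. The full proof is in Appendix A. ∎

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish inputs having a $(1-\varepsilon)$-SR of size at most $n^\varepsilon$ from inputs whose $N^{-1/2+\varepsilon}$-SRs all have size at least $n-n^\varepsilon$.*

*Proof.* Apply Proposition 1 with $a=0$, $c=1-\varepsilon$ and $b=1/2-\varepsilon$. ∎

## 5 Tractable Cases

For $W\subseteq[n]$, let $W^{\le j}$ consist of the $\min(j,|W|)$ smallest elements of $W$.

### 5.1 Losing a factor $N$

**Proposition 2.** *Given $T$, $\mathbf x$ and $\delta$, a $(\delta/N,\delta)$-minimum SR can be computed in polynomial time.*

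*Proof.* Among the sets $P_\ell^{\le j}$, for true leaves $\ell$ and $0\le j\le n$, return a smallest one that is a $(\delta/N)$-SR. To see that this works, let $S$ be a minimum $\delta$-SR and $k=|S|$. Some true leaf $\ell$ has $\mu_S(\ell)\ge\delta/N$. The set $P_\ell^{\le k}$ has size at most $k$, avoids $Q_\ell$, and contains at least as many elements of $P_\ell$ as $S$ does. By (1), $p_T(P_\ell^{\le k})\ge\mu_S(\ell)$. ∎

### 5.2 Approaching the critical exponent

Example 1 suggests returning a whole set $P_\ell$, but that set may be larger than a minimum $\delta$-SR. To avoid any loss in size, we combine several leaves.

> **Algorithm 1** (with a fixed integer parameter $t\ge1$)
>
> 1. Set $D=\lfloor\log(4N/\delta)\rfloor$.
> 2. For each tuple $(\ell_0,\dots,\ell_t)$ of true leaves, repetitions allowed, let $Z=P_{\ell_0}\cap\dots\cap P_{\ell_t}$. If $|P_{\ell_0}\setminus Z|\le(t+1)D$, declare $W^{\le j}$ a *candidate* for all $Z\subseteq W\subseteq P_{\ell_0}$ and all $0\le j\le n$.
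> 3. Return a smallest candidate that is a $(\delta/N^b)$-SR.

**Proposition 3.** *Fix $c\in(0,1)$, $a\ge0$ and $b>\gamma(a)$, and let $\delta=cN^{-a}$. A $(\delta/N^b,\delta)$-minimum SR can be computed in deterministic polynomial time.*

*Proof sketch.* Let $S$ be a minimum $\delta$-SR. A typical true leaf $\ell$ under $\mathbb U(S)$ has few enough $0$-edges for $P_\ell$ to be a $(\delta/N^b)$-SR. We are done unless all these sets are larger than $S$, and in that case each differs from $S$ in $O(\log N)$ features. Suppose one of them misses $m$ features of $S$. Truncating it gives confidence about $2^m\delta/N$. Intersecting it with the sets of a few other leaves nearly isolates its common part with $S$, which gives confidence about $2^{-m}\delta$. The larger of these two values is at least about $\delta/\sqrt N$. The full proof is in Appendix B. ∎

## 6 Conclusions and Future Work

The hardness of minimal probabilistic explanations does not depend on a carefully chosen confidence. It holds for every fixed $\delta<1$, and it survives until the confidence is allowed to drop by about $\sqrt N$. Useful worst-case guarantees of this form will therefore require assumptions on the tree, such as the bounded split number considered by Arenas et al. (2022). Three questions remain.

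1. What happens at the critical value $b=\gamma(a)$, which Theorem 3 does not cover?
2. For fixed $\delta$, the degree of our running time grows as $b$ approaches $1/2$. Can it be made independent of $b$?
3. What is the threshold when $\delta=1-N^{-a}$?

# Appendix

**Organization.** Appendix A proves that the gap problem is hard. Appendix B analyzes Algorithm 1. Appendix C derives the three theorems.

## A Proof of Proposition 1

Several devices below come from earlier reductions. Encoding a bit by a block of features, and taking a disjunction with a long conjunction, are ideas of Wäldchen et al. (2021). Arenas et al. (2022) use undefined features to select a random test. Kozachinskiy (2023) restricts such selectors by Hamming weight and amplifies a gap with independent copies. The use of expander walks follows Alon et al. (1995) and Zuckerman (2007).

We rely on two published results. Here $\alpha(G)$ denotes the independence number of $G$.

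**Fact 1** (Zuckerman, 2007, derandomizing Håstad, 1999; gap form, for the complement graph). *For every $\theta_0\in(0,1/2)$, it is NP-hard to distinguish $v$-vertex graphs with $\alpha(G)\ge v^{1-\theta_0}$ from those with $\alpha(G)\le v^{\theta_0}$.*

**Fact 2** (Gabber and Galil, 1981; see Hoory et al., 2006, Section 8). *For every perfect square $v$, one can construct in time $v^{O(1)}$ an undirected $8$-regular multigraph on $v$ vertices whose normalized adjacency matrix has norm at most $5\sqrt2/8$ on the vectors orthogonal to the all-ones vector.*

Graphs of bounded size can be handled by exhaustive search. We therefore assume throughout this appendix that the number of vertices is sufficiently large in terms of all fixed constants.

### A.1 Independent sets that meet most lists

**Lemma 1.** *Fix $\theta,\tau\in(0,1)$ and an integer $s\ge1$. Consider graphs $G=(V,E)$ in which $v=|V|$ is a power of $4^s$, given with nonempty lists $\Gamma(r)\subseteq V$ for $r\in V$. Each list has size at most $v^\theta$, and each vertex lies in $\Gamma(r)$ for at most $v^\theta$ values of $r$. It is NP-hard to distinguish the following cases.*

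- *(Yes) Some independent set meets $\Gamma(r)$ for all but at most $\tau v$ values of $r$.*
- *(No) $\alpha(G)\le v^\theta$.*

*Proof.* Take a graph from Fact 1 with $\theta_0=\theta/20$. Add vertices adjacent to all other vertices until the number $v$ of vertices is a power of $4^s$. This preserves $\alpha(G)$ and multiplies the number of vertices by at most $4^s$. Negative inputs then satisfy $\alpha(G)\le v^\theta$. Positive inputs have an independent set $I$ of density $\sigma=|I|/v\ge4^{-s}v^{-\theta_0}$.

Let $h=\lceil\theta_0\log v\rceil$, and let $M$ be the $6h$-th power of the matrix in Fact 2, indexed by $V$. Define $\Gamma(r)=\{w:M_{rw}>0\}$. The matrix $M$ is symmetric and stochastic, and each row has at most $8^{6h}\le2^{18}v^{18\theta_0}\le v^\theta$ nonzero entries. This gives the required properties of the lists.

Since $(5\sqrt2/8)^6<1/2$, in the positive case we have
$$\|M\mathbf 1_I-\sigma\mathbf 1\|_2^2=\|M(\mathbf 1_I-\sigma\mathbf 1)\|_2^2\le4^{-h}\sigma v.$$
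Each $r$ with $\Gamma(r)\cap I=\emptyset$ contributes $\sigma^2$ to the left side. The number of such $r$ is thus at most $4^{-h}v/\sigma\le4^sv^{1-\theta_0}\le\tau v$. ∎

### A.2 The gadget

Write $\gamma=\gamma(a)$. Since $b<\gamma$, we can fix $\theta\in(0,1/2)$ such that
$$(1+3\theta)(a+b)<a+\gamma-3\theta.\tag{4}$$
Then fix, in this order:

- $q=\lceil3/\varepsilon\rceil$;
- an integer $t$ with $t\theta\ge a+q+4$;
- $\tau\in(0,1/3)$ with $(1-3\tau)^{t+1}\ge c$;
- $K=\lceil\log(1/\tau)\rceil$, so that $K\ge2$;
- an integer $s\ge1$ such that $sa$ is an integer.

Take an input $(G,\Gamma)$ of Lemma 1 with these values of $\theta,\tau,s$. The number $d=(1+a)\log v$ is an integer. Let $R$ consist of the $\lceil(1-\tau)v\rceil$ words of $\{0,1\}^d$ with the fewest ones, breaking ties lexicographically. Identify $R$ with an arbitrary subset of $V$ of the same size, so that each $r\in R$ has a list $\Gamma(r)$.

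**Claim 1.** *Every word in $R$ has at least $(a+\gamma-\theta)\log v$ zeros.*

*Proof.* It suffices to show that at least $(1-\tau)v$ words have at most $(1-\gamma+\theta)\log v$ ones.

If $a=0$, there are $v$ words in total and the bound on the number of ones is $(1/2+\theta)d$. The assertion follows from the law of large numbers.

If $a>0$, then $1-\gamma\le1/2<(1+a)/2$. Choose $u$ with $1-\gamma<u<\min\{1-\gamma+\theta,(1+a)/2\}$. Then $\varphi_a(u)>1$. By (3), the number of words with at most $u\log v$ ones is $v^{\varphi_a(u)+o(1)}\ge v$. ∎

The gadget $F$ has $d$ *selector* features, together with $K$ features for each vertex of $G$. A vertex is *active* in an instance if at least one of its features is $0$. The tree $F$ proceeds as follows.

1. Read the selector features, obtaining a word $r$. If $r\notin R$, reject.
2. Read the features of the vertices in $\Gamma(r)$ in a fixed order, stopping at the first $0$. If there is none, reject. Otherwise, let $w$ be the vertex owning that feature.
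3. Read all features of the neighbors of $w$ in $G$ that have not been read yet. Reject at the first $0$, and accept if there is none.

No feature is read twice, and $F$ rejects the all-ones instance. A feature skipped in step 3 was found to be $1$ in step 2. Hence step 3 accepts exactly when $w$ has no active neighbor.

There is exactly one true leaf for each choice of $r\in R$ and of the position of the first $0$ in step 2. The number $A$ of true leaves therefore satisfies
$$v\le K|R|\le A\le Kv^{1+\theta}\le v^{1+2\theta}.\tag{5}$$
At most $2^d$ leaves reject in steps 1 and 2. The total number of leaves of $F$ is thus at most $2^d+A(Kv+1)\le v^{a+3}$.

**Claim 2.** *In the Yes case, there is a set $S_0$ of vertex features with $p_F(S_0)\ge(1-3\tau)v^{-a}$.*

*Proof.* Let $I$ be the independent set given by Lemma 1, and let $S_0$ contain all features of the vertices outside $I$. Under $\mathbb U(S_0)$, only vertices of $I$ can be active, so step 3 never rejects.

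At least $(1-2\tau)v$ words $r\in R$ have $\Gamma(r)\cap I\ne\emptyset$, and each is selected with probability $2^{-d}=v^{-1-a}$. Given such a word, step 2 finds a $0$ with probability at least $1-2^{-K}\ge1-\tau$. Thus $p_F(S_0)\ge(1-2\tau)(1-\tau)v^{-a}\ge(1-3\tau)v^{-a}$. ∎

**Claim 3.** *In the No case, $p_F(S)\le v^{-(a+\gamma-3\theta)}$ for every set $S$ of features.*

*Proof.* Under $\mathbb U(S)$, the selector is independent of the vertex features. Condition on any values of the latter, and let $U$ be the set of active vertices with no active neighbor. This set is independent, so $|U|\le v^\theta$.

Acceptance requires a selector word $r\in R$ with $\Gamma(r)\cap U\ne\emptyset$, and there are at most $v^{2\theta}$ such words. The selector features are independent, and each is $0$ with probability at most $1/2$, whatever $S$ is. By Claim 1, each of these words has probability at most $v^{-(a+\gamma-\theta)}$. A union bound finishes the proof. ∎

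### A.3 The final tree

Let $C$ be the conjunction of $t$ copies of $F$ on disjoint features. It is built by attaching the next copy at every true leaf of the tree constructed so far. It has $A^t$ true leaves, and at most $v^{a+3}(1+A+\dots+A^{t-1})\le v^{a+3}A^t$ leaves in total.

Let $T_0$ read $\log v$ fresh *address* features and then run the corresponding one of $v$ copies of $C$, again on disjoint features. It uses $\log v+vt(d+Kv)\le v^3$ features. Add unused features until the dimension is $n=v^q$, and note that $v^3\le n^\varepsilon$.

The instance $1^n$ reaches a false leaf of $T_0$. Replace this leaf by a path that reads all features not yet read, rejects at the first $0$, and accepts if there is none. The resulting tree $T$ satisfies
$$T(\mathbf z)=1\iff T_0(\mathbf z)=1\ \text{ or }\ \mathbf z=1^n.$$
By (5) and the choice of $t$, its number $N$ of leaves satisfies
$$v^t\le N\le v^{a+4}\,v^{t(1+2\theta)}+v^q\le v^{t(1+3\theta)}.\tag{6}$$
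All exponents are constants, so the construction takes polynomial time. Moreover, $L=\log(2/c)+(a+b)\log N=O(\log v)$. For large $v$ this gives $L\le\tau v\le n^\varepsilon<n/2$.

**The Yes case.** Let $|S|\ge n-L$. Call a copy of $C$ *intact* if all its features belong to $S$. The copies have disjoint features, so at least $v-L\ge(1-\tau)v$ of them are intact. Let $S'$ be the union of the copies of $S_0$ in all gadgets of all intact copies of $C$. Then $S'\subseteq S$ and $|S'|\le v^3\le n^\varepsilon$.

No address feature belongs to $S'$, so the address is uniform under $\mathbb U(S')$. By independence, Claim 2 and (6),
$$p_T(S')\ge(1-\tau)(1-3\tau)^tv^{-at}\ge cN^{-a}=\delta.$$

**The No case.** Let $S$ be any set of features. Condition on the address, and apply Claim 3 to the $t$ independent gadgets of the selected copy. By (4) and (6), for large $v$,
$$p_{T_0}(S)\le v^{-t(a+\gamma-3\theta)}\le\frac c2\,v^{-t(1+3\theta)(a+b)}\le\frac c2\,N^{-a-b}=\frac\eta2.$$
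Hence $p_T(S)\le\eta/2+2^{-(n-|S|)}$. If $S$ is an $\eta$-SR, then $2^{-(n-|S|)}\ge\eta/2$, that is, $|S|\ge n-L$. This completes the proof of Proposition 1. ∎

## B Proof of Proposition 3

We begin with a simple instance of dependent random choice (see Fox and Sudakov, 2011).

**Lemma 2.** *Let $X$ be a random subset of $[n]$, let $B\subseteq[n]$ have size at most $D$, and let $t\ge1$. There are sets $X_1,\dots,X_t$ in the support of $X$ such that $J=B\cap X_1\cap\dots\cap X_t$ satisfies $\Pr[J\subseteq X]\ge2^{-D/t}$.*

*Proof.* Intersect $B$ with $t$ independent samples of $X$. There are at most $2^D$ possible results, so some result $J$ has probability at least $2^{-D}$. Obtaining $J$ requires every sample to contain $J$. Thus $\Pr[J\subseteq X]^t\ge2^{-D}$. ∎

Write $\gamma=\gamma(a)$ and $\eta=\delta N^{-b}$. Since $b>\gamma$ and $1/2\le\gamma<1$, we can fix $b'$ and an integer $t\ge1$ with
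$$\gamma<b'<\min\{b,1\},\qquad\frac12+\frac{1+a}{2t}<b.\tag{7}$$
If $N$ is below a suitable constant, we find a minimum $\delta$-SR by trying all subsets of the fewer than $N$ features that occur in $T$. Otherwise we run Algorithm 1 with parameter $t$.

The algorithm generates at most $(n+1)N^{t+1}(4N/\delta)^{t+1}$ candidates, a polynomial number. Their probabilities are computed exactly using (1). Comparisons with rational powers of $N$ are made exactly by raising both sides to a fixed integer power. The running time is therefore polynomial.

Let $S$ be a minimum $\delta$-SR, and put $k=|S|$ and $\mu=\mu_S$. We must show that some candidate of size at most $k$ is an $\eta$-SR. Tuples with all entries equal show that $P_\ell^{\le j}$ is a candidate for every true leaf $\ell$ and every $j$.

Call a true leaf $\ell$ *heavy* if $\mu(\ell)\ge\delta/(4N)$. By (1), a heavy leaf satisfies
$$Q_\ell\cap S=\emptyset,\qquad|Q_\ell|+|P_\ell\setminus S|\le D.\tag{8}$$
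Call a heavy leaf *good* if also $|Q_\ell|\le(a+b')\log N$.

**Claim 4.** *For large $N$, the good leaves have total $\mu$-probability at least $\delta/2$.*

*Proof.* The true leaves have total probability at least $\delta$, and those that are not heavy contribute at most $\delta/4$.

Simulate $T$ on $\mathbf z\sim\mathbb U(S)$ with an infinite sequence of fair bits, consuming the next bit whenever a feature outside $S$ is read. Suppose the simulation reaches a heavy leaf that is not good. By (8), it has consumed at most $D$ bits, and more than $(a+b')\log N$ of them were zeros. Since $D=(1+a)\log N+O(1)$, the first $D$ bits of the sequence then contain at most $(1-b')\log N+O(1)$ ones. By (3), this has probability at most
$$2^{-D}N^{\varphi_a(1-b')+o(1)}=N^{-a-(1-\varphi_a(1-b'))+o(1)}.$$
As $0<1-b'<1-\gamma$, we have $\varphi_a(1-b')<1$. The probability is therefore at most $cN^{-a}/4=\delta/4$ for large $N$. ∎

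If some good leaf $\ell$ has $|P_\ell|\le k$, the candidate $P_\ell$ suffices, because
$$p_T(P_\ell)\ge2^{-|Q_\ell|}\ge N^{-a-b'}\ge\eta.$$
Assume from now on that every good leaf has $|P_\ell|>k$. By (8), every good leaf then satisfies
$$|S\setminus P_\ell|<|P_\ell\setminus S|\le D.\tag{9}$$
Fix a good leaf $\ell_0$, and write $P=P_{\ell_0}$ and $m=|S\setminus P|$. We exhibit two candidates of size at most $k$.

**The first candidate.** The set $P^{\le k}$ avoids $Q_{\ell_0}$ and contains $k$ elements of $P$, whereas $S$ contains $k-m$ of them. By (1),
$$p_T(P^{\le k})\ge2^m\mu(\ell_0)\ge2^m\frac{\delta}{4N}.\tag{10}$$

**The second candidate.** Apply Lemma 2 with $B=P\setminus S$ and $X=P_\ell$, where $\ell$ is drawn from $\mu$ conditioned on being good. We obtain good leaves $\ell_1,\dots,\ell_t$. Put $Z=P_{\ell_0}\cap\dots\cap P_{\ell_t}$, so that the set given by the lemma is $J=Z\setminus S$. By Claim 4, the good leaves with $J\subseteq P_\ell$ have total $\mu$-probability at least $(\delta/2)2^{-D/t}$.

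An instance reaching one of these leaves is accepted and equals $1$ on $J$. Under $\mathbb U(S)$, the event that $\mathbf z$ equals $1$ on $J$ has probability $2^{-|J|}$. Conditioning on this event gives
$$p_T(S\cup J)\ge2^{|J|}\,\frac\delta2\,2^{-D/t}.\tag{11}$$

Let $W=(S\cap P)\cup J$. Then $Z\subseteq W\subseteq P$. Moreover,
$$P\setminus Z\subseteq(P\setminus S)\cup\bigcup_{i=1}^t(S\setminus P_{\ell_i}),$$
so $|P\setminus Z|\le(t+1)D$ by (9). Hence $W^{\le k}$ is a candidate.

To pass from $S\cup J$ to $W$ we delete $m$ features. To pass from $W$ to $W^{\le k}$ we delete at most $|J|$ more, because $|W|\le k+|J|$. By (2) and (11),
$$p_T(W^{\le k})\ge2^{-m}\,\frac\delta2\,2^{-D/t}.\tag{12}$$

**Conclusion.** The better of the two candidates has probability at least the geometric mean of the bounds (10) and (12). Since $2^D\le(4/c)N^{1+a}$, this mean is
$$\frac{\delta}{\sqrt{8N}}\,2^{-D/(2t)}=\Omega\!\left(\delta\,N^{-\frac12-\frac{1+a}{2t}}\right).$$
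By (7), it is at least $\delta N^{-b}=\eta$ for large $N$. ∎

## C Proofs of Theorems 1, 2 and 3

*Proof of Theorem 3.* For $b>\gamma(a)$, apply Proposition 3.

Let $b<\gamma(a)$, and suppose a polynomial-time algorithm solves either problem. Run it on a tree from Proposition 1 with $\varepsilon=1/2$, and on the instance $1^n$. Its output $S$ is an $(\eta,\delta)$-minimal SR.

In the No case, $|S|\ge n-L$. In the Yes case, $|S|<n-L$. Indeed, otherwise $S$ would contain a $\delta$-SR of size at most $n^\varepsilon<n-L$, and this would be a proper subset of $S$. Comparing $|S|$ with $n-L$ thus decides an NP-hard gap problem, so $\mathrm P=\mathrm{NP}$. ∎

*Proof of Theorem 1.* Take $a=0$ and $c=\delta$ in Theorem 3, and recall that $\gamma(0)=1/2$. ∎

*Proof of Theorem 2.* For $b\ge1$, apply Proposition 2. For $b<1$, choose an integer $a$ with $\gamma(a)>b$, which is possible because $\gamma(a)\to1$. The confidence $\delta=N^{-a}/2$ is a rational number with $O(\log N)$ bits, so it can be supplied as part of the input. The lower bound now follows from Theorem 3. ∎
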